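# Averaging Two Checkpoints Can Cost a Factor $n^{1/4}$: Tight Generalization Bounds for Finite Weight Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2024) bound the generalization gap of weight-averaged SGD on smooth convex losses by a quantity that decreases as the average reaches back to earlier checkpoints. We determine the true worst-case gap on a bounded domain, up to constants. The result covers small constant step sizes and all averaging weights whose mean index is a constant fraction of the horizon. With $n$ examples and total step length $\tau$, the gap is of order
$$\min\{\tau/n,\ n^{-1/2}+\omega r+r^2\},\qquad r=\min\{1,\sqrt\tau\,n^{-3/4}\},$$
where $\omega\in(0,1]$ is an explicit measure of the weight on early checkpoints. Hence no such average improves on the last iterate by more than a constant factor, and early weight can do polynomial harm. At $\tau=n$, every iterate has gap $O(n^{-1/2})$ on every problem, while the midpoint of the first and last iterates has worst-case gap $\Theta(n^{-1/4})$. We also show that fitting one unrestricted averaging coefficient to the training set can turn two nearly optimal checkpoints into a model with constant excess risk.

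**Keywords:** Finite weight averaging, Generalization gap, Lower bound, Algorithmic stability.

## 1 Introduction

Many training pipelines return a weighted average of checkpoints. Examples are stochastic weight averaging (SWA; Izmailov et al., 2018), the exponential moving average (EMA), latest weight averaging (LAWA; Kaddour, 2022), and interpolation between initial and fine-tuned weights (Wortsman et al., 2022).

Wang et al. (2024) study checkpoint averages under the name Finite Weight Averaging (FWA). For convex, smooth, $L$-Lipschitz losses, they bound the gap of the mean of the last $k$ out of $T$ iterates by $2\alpha L^2(T-k/2)/n$, where $\alpha$ is the step size. They conclude that longer windows generalize better, and they leave EMA and other weighted rules open.

We ask how far this result can be improved on a bounded domain, which their convergence analysis already assumes. Table 1 shows that the stability bound can rank averaging rules in the wrong order.

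**Table 1.** Worst-case gap for $\sqrt n\le\tau=\alpha T\le n$, under Assumptions 1–3.

| Output | Stability bound | True order |
|---|---|---|
| Last iterate | $2\tau/n$ | $n^{-1/2}$ |
| Tail mean, LAWA, SWA | between $\tau/n$ and $2\tau/n$ | $n^{-1/2}$ |
| EMA started at $w_0$, decay $\gamma$, $\gamma^T\le\frac12$ | below $2\tau/n$ | $n^{-1/2}+\gamma^T\sqrt\tau\,n^{-3/4}$ |
| $k$ equally spaced points from $w_0$ to $w_T$ | $\tau/n$ | $n^{-1/2}+k^{-1}\sqrt\tau\,n^{-3/4}$ |
| $(w_0+w_T)/2$ | $\tau/n$ | $\sqrt\tau\,n^{-3/4}$ |

There are two difficulties. First, the gap is a difference of convex functions, so bounds for individual iterates do not pass to their average. Second, a smooth loss that is minimized along the training trajectory reacts only quadratically to a perturbation of that trajectory. A sharp example needs a loss that reacts to first order at the average without disturbing the run. We build one from a product encoding of the training set and a switch. SGD turns the switch off early, and averaging turns it back on.

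### 1.1 Contributions

- We prove matching bounds on the gap as a function of the averaging weights (Theorems 3 and 4).
- We show that, relative to the last iterate, these averages gain at most a constant factor and lose at most a factor of order $n^{1/4}$. Two checkpoints attain this loss (Corollary 6).
- We show that training the coefficients without a sign restriction can cause constant excess risk, even when all convex combinations of the same checkpoints are nearly optimal (Theorem 7).

## 2 Related Work

**Averaging.** Shamir and Zhang (2013) introduced the comparison of suffix averages that we use in Lemma 2. Harvey et al. (2019) proved an $\Omega(\log(T/k)/\sqrt T)$ optimization error for convex combinations of the last $k$ iterates with steps $1/\sqrt t$. The tail-averaging convergence rate of Wang et al. is therefore already tight, and we study generalization only. Li et al. (2023) proposed training the averaging coefficients.

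**Stability.** The bound of Wang et al. follows Bousquet and Elisseeff (2002) and Hardt et al. (2016). We use the on-average model stability of Lei and Ying (2020). Hendrickx and Olshevsky (2024) give bounds for projected SGD that do not grow with time but depend on the dimension. Ours are dimension-free.

**Lower bounds.** Zhang et al. (2023) prove an $\Omega(\tau/n)$ excess risk for smooth losses without projection. Their iterates travel a distance of order $\tau/\sqrt n$.

The closest work is Burla and Livni (2026). For projected gradient descent on non-smooth convex losses and $\tau>\sqrt n$, they prove excess risk $\Omega(\min\{1,\sqrt\tau\,n^{-3/4}\})$, and they leave smooth losses open. We borrow their architecture. One block of coordinates records the sample, a convex link translates the record into a code, and a test loss in the style of Feldman (2016) reads the code. We add a slowly varying code and the switch, which together produce the dependence on the weights.

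## 3 Problem Setup

The sample $S=(z_1,\dots,z_n)$ is i.i.d. from $\mathcal D$. The population and empirical risks are $R(w)=\mathbb E_zF(w;z)$ and $R_S(w)=\frac1n\sum_iF(w;z_i)$.

**Assumption 1 (Convex, smooth, Lipschitz).** Each $F(\cdot;z)$ is convex on a Euclidean space, has a $1$-Lipschitz gradient, and satisfies $\|\nabla F(w;z)\|\le1$ on $W$.

**Assumption 2 (Bounded domain).** $W$ is closed and convex, has diameter at most $1$, and contains the fixed starting point $w_0$.

A problem satisfying both assumptions is *admissible*. Requiring a global gradient bound would change nothing, because infimal convolution with the norm enforces it while preserving smoothness and the values and gradients on $W$. We fix $w^\star\in\arg\min_WR$.

**Assumption 3 (Small steps).** $n,T\ge2$ and $\alpha\sqrt n\log(nT)\le1$.

Up to the logarithm, this says that the usual noise term $\alpha$ in the error of SGD is below the statistical error. It holds for $\alpha=T^{-1/2}$ once $T\ge n\log^2(nT)$.

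### 3.1 SGD and Averaging Rules

With independent uniform indices $i_t\in[n]$ and a fixed probability vector $p=(p_0,\dots,p_T)$, let
$$w_t=\Pi_W\big(w_{t-1}-\alpha\nabla F(w_{t-1};z_{i_t})\big),\qquad \bar w=\sum_{t=0}^Tp_tw_t .$$
Write $P_s=\sum_{t\le s}p_t$ and define
$$\tau=\alpha T,\qquad r=\min\{1,\sqrt\tau\,n^{-3/4}\},\qquad
\omega=\max_{0\le s\le T}\min\left\{P_s,\sqrt{\frac{P_s}{\alpha(s+1)}}\right\}.\tag{1}$$

Call $p$ a *tail average* if $P_s\le s/T$ for all $s$. This class includes the mean of $w_T,w_{T-d},\dots,w_{T-(k-1)d}$ whenever $kd\le T$. It therefore includes the last iterate, the tail mean, LAWA and SWA.

### 3.2 Stability and Generalization

We study
$$\epsilon^\star(p)=\sup\big|\mathbb E[R(\bar w)-R_S(\bar w)]\big|,$$
where the supremum ranges over admissible problems in all dimensions.

For a function $X$ of the sample and the indices, let $X^i$ be its value after $z_i$ is replaced by an independent copy. Then
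$$\mathbb E[R(\bar w)-R_S(\bar w)]=\frac1n\sum_i\mathbb E[F(\bar w^i;z_i)-F(\bar w;z_i)].\tag{2}$$
A step on a common example is non-expansive, and a step on example $i$ separates the two runs by at most $2\alpha$ (Hardt et al., 2016). Hence $\mathbb E\|w_t-w_t^i\|\le2\alpha t/n$, and
$$\epsilon^\star(p)\le\frac{2\alpha}n\sum_tt\,p_t\le\frac{2\tau}n.\tag{3}$$
For the tail mean, this is the bound of Wang et al. with $k-1$ in place of $k$.

## 4 Generalization Bounds for Fixed Weights

Assumption 3 holds throughout this section. Put
$$\Gamma(p)=\min\{\tau/n,\ n^{-1/2}+\omega r+r^2\}.$$

### 4.1 Upper Bound

The first lemma bounds how far one example moves an iterate. The second bounds the gradients that this displacement meets at the average.

**Lemma 1.** For $t\le T$, we have $\delta_t^2:=\frac1n\sum_i\mathbb E\|w_t-w_t^i\|^2\le10r^2$.

**Lemma 2.** For a random point $w\in W$, let $\mathcal N(w)^2=\frac1n\sum_i\mathbb E\|\nabla F(w;z_i)-\nabla F(w^\star;z_i)\|^2$. Then $\mathcal N(\bar w)\le2\omega+\sqrt6\,n^{-1/4}$.

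**Theorem 3.** For every $p$, $\epsilon^\star(p)\le9\,\Gamma(p)$.

The proofs are in Appendices B.1–B.3.

### 4.2 Lower Bound

**Theorem 4.** For each $\lambda\in(0,1]$ there is $c_\lambda>0$, depending only on $\lambda$, such that
$$\sum_tt\,p_t\ge\lambda T\quad\Longrightarrow\quad\epsilon^\star(p)\ge c_\lambda\Gamma(p).$$
This holds even when $W$ is required to be a Euclidean ball.

The proof is in Appendix B.4. The hypothesis excludes only rules that put nearly all their weight on a vanishing initial fraction of the run.

### 4.3 Consequences for Averaging Rules

**Corollary 5.** Let $\sqrt n\le\tau\le n^{3/2}$ and $0\le q\le\frac12$. Suppose $\bar w=qw_0+(1-q)\bar w'$, where $\bar w'$ is a tail average. Then, up to absolute constants,
$$\epsilon^\star(p)\asymp\frac1{\sqrt n}+\frac{q\sqrt\tau}{n^{3/4}}+\frac\tau{n^{3/2}}.$$

*Proof.* A tail average has mean index at least $T/2$, so we can take $\lambda=\frac14$. Since $P_0=q$ and $P_s\le q+s/T$, we have $q\le\omega\le\max\{2q,\sqrt{2/\tau}\}$. Finally, $r/\sqrt\tau=n^{-3/4}$ and $n^{-1/2}+\omega r+r^2\le3\tau/n$ in this range. ∎

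This gives every row of Table 1. For EMA, the weights increase on $1,\dots,T$ and $q=\gamma^T$.

**Corollary 6.** Let $\epsilon^\star_{\rm last}$ be the worst-case gap of $w_T$. If $\sum_ttp_t\ge T/4$, then
$$c\,\epsilon^\star_{\rm last}\le\epsilon^\star(p)\le Cn^{1/4}\epsilon^\star_{\rm last}$$
for absolute constants $c,C>0$. When $\tau=n$, every individual iterate has gap $O(n^{-1/2})$, while $(w_s+w_T)/2$ has worst-case gap of order
$$n^{-1/2}+\frac{n^{-1/4}}{\sqrt{1+\alpha s}}.$$

*Proof.* The last iterate has $\omega r\le n^{-3/4}$, so $\epsilon^\star_{\rm last}\asymp\min\{\tau/n,n^{-1/2}+r^2\}$. For any $p$, we have $\omega r\le r\le n^{1/4}(n^{-1/2}+r^2)$. This proves the comparison. For the iterate $w_t$, apply Theorem 3 with horizon $t$, or (3) if $t\le1$. For the two-point average, (1) gives $\omega\asymp(1+\alpha s)^{-1/2}$. ∎

**Remark.** Replacing $w_T$ by $(w_0+w_T)/2$ halves the bound (3). At $\tau=n$, it multiplies the true worst-case gap by order $n^{1/4}$. The earlier checkpoint becomes harmless once $\alpha s\gtrsim\sqrt n$, which is the time SGD needs to optimize to statistical accuracy.

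**Remark.** The term $\omega r$ concerns the gap, the quantity bounded by Wang et al. Early weight can also cost training loss, so we do not claim that this term changes the order of the excess risk. The next result does concern excess risk.

## 5 Trained Weights

The weights have so far been chosen before seeing the data. Following Li et al. (2023), one may instead minimize the training risk over the affine hull of the checkpoints. With two checkpoints, this fits a single real number.

**Theorem 7.** Let $n\ge2$, $0<\alpha\le1$, $m=\lceil n\log(2n)\rceil$ and $T>m$. There is an admissible problem on which both statements below hold with probability at least $\frac12$.

1. Every convex combination $w$ of $w_m,\dots,w_T$ satisfies $R(w)=R_S(w)$ and $R(w)-R(w^\star)\le1/n$.
2. For any two or more of these checkpoints, $R_S$ has a unique minimizer $\hat w$ on the intersection of their affine hull with $W$. It satisfies $R(\hat w)-R_S(\hat w)\ge10^{-4}$ and $R(\hat w)-R(w^\star)\ge10^{-4}$.

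The proof is in Appendix C.

**Remark.** Negative coefficients are essential. By convexity, even a data-dependent convex combination is no worse than its worst checkpoint. The optimal coefficients in our example are very large, so the theorem does not cover regularized or early-stopped training of the coefficients.

## 6 Conclusions

For smooth convex losses on a bounded domain, the weights covered by Theorem 4 affect the order of the worst-case gap only through $\omega$. The length and spacing of a tail window change only constants. Weight on early checkpoints can cost a factor $n^{1/4}$, and unrestricted trained weights can cause constant excess risk.

**Limitation.** Theorems 3 and 4 require small constant steps and normalize the Lipschitz constant, smoothness and diameter to one. We do not determine the sharp dependence on $\lambda$. The hard instances have dimension exponential in $n$, and they do not indicate how often these effects occur in practice.

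## Appendix A. Proof of Basic Properties

### A.1 Resampling Identities

Let $\mathbb E_i$ integrate over $z_i$ alone, and put $\Delta_i=\mathrm{Id}-\mathbb E_i$. These are commuting orthogonal projections on square-integrable random vectors. The following computation is of the standard Efron–Stein type.

**Lemma 8.** We have $\mathbb E\langle X-X^i,Y-Y^i\rangle=2\mathbb E\langle\Delta_iX,Y\rangle$. If $\|g_i\|\le1$ for all $i$, then
$$\mathbb E\Big\|\sum_i\Delta_ig_i\Big\|^2\le n+\frac12\sum_{i\ne j}\mathbb E\|g_j-g_j^i\|^2 .$$

*Proof.* For the identity, condition on everything except $z_i$ and its copy. For the inequality, each diagonal term is at most $1$. For $i\ne j$,
$$\mathbb E\langle\Delta_ig_i,\Delta_jg_j\rangle=\mathbb E\langle\Delta_jg_i,\Delta_ig_j\rangle\le\tfrac12\mathbb E\|\Delta_jg_i\|^2+\tfrac12\mathbb E\|\Delta_ig_j\|^2.$$
Sum these and use $\mathbb E\|\Delta_ig_j\|^2=\frac12\mathbb E\|g_j-g_j^i\|^2$. ∎

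### A.2 Product Codes

In all our examples, $z$ is uniform on $[N]$ with $N=2n$, and $A$ is the set of values occurring in $S$. Given $0<\phi\le\vartheta\le\pi/2$, put $\sigma=\sin\vartheta$. For $B\subseteq[N]$, define the unit vector
$$\Psi_B=\bigotimes_{z=1}^N(\cos\vartheta_{B,z},\ \sin\vartheta_{B,z}),\qquad\vartheta_{B,z}=\vartheta-\phi\,\mathbf 1[z\in B].$$
Let $Q_z$ be the orthogonal projection that acts as $\mathrm{diag}(0,1)$ on factor $z$ and as the identity on the others. Then $\|Q_z\Psi_B\|\le\sigma$.

**Lemma 9.**

(a) If $|B\triangle B'|=1$, then $\|\Psi_B-\Psi_{B'}\|\le\phi$, and $|\langle\Psi_B-\Psi_{B'},\Psi_C\rangle|\le\phi^2/2$ for every $C$.

(b) Let $u=\sum_{B\subseteq A}c_B\Psi_B$ with $c_B\ge0$. For $z\in A$ and $z'\notin A$,
$$\|Q_{z'}u\|=\sigma\|u\|\ge\sigma c_A,\qquad\|Q_{z'}u\|^2-\|Q_zu\|^2\ge c_A^2\sin\phi\,\sin(2\vartheta-\phi).$$

*Proof.* We have $\langle\Psi_B,\Psi_C\rangle=(\cos\phi)^{|B\triangle C|}\ge0$. Together with $1-\cos\phi\le\phi^2/2$, this gives (a) and $\|u\|\ge c_A$. All codes in $u$ have angle $\vartheta$ in factor $z'$, so $\|Q_{z'}u\|=\sigma\|u\|$.

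Now expand $\sigma^2\|u\|^2-\|Q_zu\|^2$ over pairs $(B,C)$. Each term is a nonnegative multiple of
$$\sigma^2\cos(\vartheta_{B,z}-\vartheta_{C,z})-\sin\vartheta_{B,z}\sin\vartheta_{C,z}.$$
This equals $0$, $\sigma\cos\vartheta\sin\phi$, or $\sin\phi\sin(2\vartheta-\phi)$, according as $z$ lies in neither, one, or both sets. All three are nonnegative. Keep only the term $B=C=A$. ∎

### A.3 A Smooth Link

Let $b,\kappa,\theta>0$ with $\kappa\le b/8$. For $x\in\mathbb R^N$ and $y\in(\mathbb R^2)^{\otimes N}$, set
$$h_0(x,y)=\max_{B\subseteq[N]}\Big\{\kappa\sum_{z\in B}(x_z-b/2)-\theta\langle\Psi_B,y\rangle\Big\}.$$
Let $h(w)=\min_{w'}\{h_0(w')+\frac12\|w-w'\|^2\}$ be its Moreau envelope. It is convex and $1$-smooth, and $\nabla h(w)\in\partial h_0(w')$ at $w'=w-\nabla h(w)$. Hence
$$\nabla h(x,y)=\sum_B\pi_B\,(\kappa\mathbf 1_B,\,-\theta\Psi_B)\tag{4}$$
for a probability vector $\pi$ supported on the sets that attain the maximum at $w'$.

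**Lemma 10.** Suppose $y=\eta+\sum_Bc_B\Psi_B$ with $c_B\ge0$ and $\sum_Bc_B\le c$, and
$$\theta\big(\phi\|\eta\|+\phi^2(c+\theta)/2\big)<\kappa b/4.\tag{5}$$
Then every $B$ with $\pi_B>0$ contains all $z$ with $x_z\ge7b/8$ and no $z$ with $x_z\le b/4$.

*Proof.* Write $w'=(x',y')$. By (4), $x_z-b/8\le x'_z\le x_z$ and $y'=y+\theta\sum_B\pi_B\Psi_B$. Suppose a maximizing set misclassifies $z$, and toggle $z$ in that set. The term involving $x'$ increases by at least $\kappa b/4$. By Lemma 9(a) and (5), the term involving $y'$ changes by less than that. This contradicts maximality. ∎

### A.4 Rescaling

Suppose $F$ is convex and $6$-smooth, with gradients of norm at most $12$ on a domain $W$ of diameter at most $8$. For $K\ge6$, the loss $F(8w;z)/(64K)$ is admissible on $W/8$. Its SGD iterates with step $\alpha$, multiplied by $8$, are the iterates for $F$ with step
$$a=\alpha/K.$$
All risks are divided by $64K$. We build our examples in this unnormalized form.

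## Appendix B. Proof of the Generalization Bounds

### B.1 Proof of Lemma 1

Put $w=w_{t-1}$, $g_j=\nabla F(w;z_j)$ and $\Sigma=\sum_{i\ne j}\mathbb E\|g_j-g_j^i\|^2$. Projection is non-expansive, so averaging over $i_t$ gives
$$n^2(\delta_t^2-\delta_{t-1}^2)\le\sum_{i,j}\mathbb E\big[\alpha^2\|g_j-g_j^i\|^2-2\alpha\langle g_j-g_j^i,w-w^i\rangle\big].$$
For $j\ne i$, both gradients belong to the same smooth convex function. Co-coercivity gives $\langle g_j-g_j^i,w-w^i\rangle\ge\|g_j-g_j^i\|^2$. Since $\alpha\le1$, these terms sum to at most $-\alpha\Sigma$.

By Lemma 8 and $\|w-w_0\|\le1$, the terms with $j=i$ sum to at most
$$4n\alpha^2-4\alpha\,\mathbb E\Big\langle\sum_i\Delta_ig_i,\ w-w_0\Big\rangle\le4n\alpha^2+4\alpha\big(\sqrt n+\sqrt{\Sigma/2}\big).$$
Since $4\sqrt{\Sigma/2}-\Sigma\le2$ and $\alpha\le n^{-1/2}$,
$$\delta_t^2-\delta_{t-1}^2\le\alpha n^{-2}(4n\alpha+4\sqrt n+2)\le10\alpha n^{-3/2}.$$
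Sum over $t$, and use also $\delta_t\le1$. ∎

### B.2 Proof of Lemma 2

**Step 1: a monotone envelope for the training error.** Let $\mathcal E_t=\mathbb E[R_S(w_t)-R_S(w^\star)]$, and run one extra step for the analysis. Suppose $u\in W$ is determined by $S,i_1,\dots,i_j$. Expanding $\|w_{l+1}-u\|^2$ and using convexity gives
$$\alpha\sum_{l=j}^t\big(\mathbb E[R_S(w_l)-R_S(u)]-\alpha/2\big)\le\tfrac12\mathbb E\|w_j-u\|^2.\tag{6}$$

Fix $t$, and let $V_j$ be the mean of $\mathcal E_j,\dots,\mathcal E_t$. Taking $u=w_j$ gives $V_j\le\mathcal E_j+\alpha/2$. Therefore, for $j<t$,
$$V_{j+1}=V_j+\frac{V_j-\mathcal E_j}{t-j}\le V_j+\frac\alpha{2(t-j)}.$$
It follows that $\mathcal E_t\le\mathcal E_s+\frac\alpha2(2+\log T)$ for all $s\le t$.

Put $\mu_t=(\min_{s\le t}\mathcal E_s-\alpha/2)_+$, a non-increasing sequence. Then
$$\mathcal E_t\le\mu_t+2n^{-1/2},\qquad\alpha\sum_{t=0}^T\mu_t\le\tfrac12.\tag{7}$$
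The first bound uses Assumption 3. The second follows from (6) with $j=0$, $u=w^\star$, and $t$ the last index with $\mu_t>0$, if there is one.

**Step 2: removing the early weight.** Let $s_0$ be the first $s$ with $\alpha(s+1)P_s>1$, or $T+1$ if there is none. By (1), $\sum_{t<s_0}p_t\le\omega$, and $P_s\le\omega^2\alpha(s+1)$ for $s\ge s_0$. Summation by parts, with $\mu_{T+1}=0$, gives
$$\sum_{t\ge s_0}p_t\mu_t\le\omega^2\alpha\sum_{s=0}^T(s+1)(\mu_s-\mu_{s+1})=\omega^2\alpha\sum_{s=0}^T\mu_s\le\omega^2/2.$$
Define $\tilde w=\sum_{t<s_0}p_tw^\star+\sum_{t\ge s_0}p_tw_t$. Then $\|\bar w-\tilde w\|\le\omega$. By convexity and (7),
$$\mathbb E[R_S(\tilde w)-R_S(w^\star)]\le\omega^2/2+2n^{-1/2}.$$

**Step 3: from values to gradients.** Smoothness and convexity give
$$\tfrac12\mathcal N(\tilde w)^2\le\mathbb E\big[R_S(\tilde w)-R_S(w^\star)-\langle\nabla R_S(w^\star),\tilde w-w^\star\rangle\big].$$
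Optimality of $w^\star$ gives $\langle\nabla R(w^\star),\tilde w-w^\star\rangle\ge0$. Independence of the examples gives
$$\mathbb E\|\nabla R_S(w^\star)-\nabla R(w^\star)\|\le n^{-1/2}.\tag{8}$$
Hence $\mathcal N(\tilde w)^2\le\omega^2+6n^{-1/2}$. Finally, $\mathcal N(\bar w)\le\mathcal N(\tilde w)+\omega$ by smoothness. ∎

### B.3 Proof of Theorem 3

Write the summand in (2) as
$$\langle\nabla F(w^\star;z_i),\bar w^i-\bar w\rangle+\langle\nabla F(\bar w;z_i)-\nabla F(w^\star;z_i),\bar w^i-\bar w\rangle$$
plus a remainder in $[0,\frac12\|\bar w^i-\bar w\|^2]$.

The point $\bar w^i$ is independent of $z_i$ and has the law of $\bar w$. So the first terms average to $\mathbb E\langle\nabla R(w^\star)-\nabla R_S(w^\star),\bar w-w_0\rangle$. By (8), this has absolute value at most $n^{-1/2}$.

Lemma 1 and convexity give $\frac1n\sum_i\mathbb E\|\bar w^i-\bar w\|^2\le10r^2$. By Cauchy–Schwarz and Lemma 2,
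$$\epsilon^\star(p)\le n^{-1/2}+\sqrt{10}\,r\,(2\omega+\sqrt6\,n^{-1/4})+5r^2\le9(n^{-1/2}+\omega r+r^2).$$
Combine this with (3). ∎

### B.4 Proof of Theorem 4

We use Appendix A.4 with a large $K=K(\lambda)$, chosen at the end. In this proof, $\tau,r,\omega,\Gamma$ are computed with the step $a=\alpha/K$. This reduces $\Gamma$ by at most a factor $K$. Let $W$ be the ball of radius $4$ about the origin, and put $b=n^{-1/2}$ and $J=100/\lambda$.

Let $f_z$ be the frequency of $z$ in $S$. For every $w$,
$$R(w)-R_S(w)=\sum_{z\notin A}\frac1NF(w;z)-\sum_{z\in A}\Big(f_z-\frac1N\Big)F(w;z).\tag{9}$$
Here $f_z-1/N\ge f_z/2$ for $z\in A$. The coefficients in each sum total $1-|A|/N\ge\frac12$.

**Step 1: the case $r\max\{r,\omega\}<Jn^{-1/2}$.** Start at $x_0=0$ and use
$$F_0(x;z)=-x_z+\tfrac12\|(x-b\mathbf 1)_+\|^2.$$
The unprojected iterates are nonnegative and supported on $A$. They satisfy
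$$\|(x_t-b\mathbf 1)_+\|\le(1-a)\|(x_{t-1}-b\mathbf 1)_+\|+a.\tag{10}$$
So $\|x_t\|\le1+\sqrt2$, and the projection never acts.

If index $i$ is drawn $D_{t,i}$ times in the first $t$ steps, then $x_{t,z_i}\ge\min\{b,aD_{t,i}\}$. The count $D_{t,i}$ is binomial and $a\le b$, so
$$\mathbb Ex_{t,z_i}\ge b\big(1-\mathbb Ee^{-aD_{t,i}/b}\big)\ge b\big(1-e^{-at/(2\sqrt n)}\big)\ge\frac t{4T}\min\{b,\tau/n\}.$$
By (9), the expected gap is at least $\frac\lambda8\min\{b,\tau/n\}\ge\frac{\lambda\Gamma}{8(1+2J)}$. This settles the first case.

**Step 2: encoding the sample.** From now on, assume $r\max\{r,\omega\}\ge Jn^{-1/2}$. Then
$$r\ge Jn^{-1/2},\qquad\tau\ge r^2n^{3/2}\ge J^2\sqrt n.$$
Set $\kappa=1/(24n)$, $\theta=1/\tau$ and $\phi=r/16$. Use variables $w=(x,y,\zeta)$, start at $(0,0,1)$, and let
$$F(w;z)=F_0(x;z)+h(x,y)+G(y,\zeta;z).$$
The angle $\vartheta$ and the test loss $G$ are chosen in Steps 3 and 4.

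Put $M=\lceil2\sqrt n/a\rceil$. Then $aM\le3\sqrt n$, so $a\kappa M\le b/8$ and $M/T\le\lambda/4$. Let $\mathcal G$ be the event that every index is drawn at least $b/a$ times in every $M$ consecutive steps. Each such count has mean at least $2b/a$. The Chernoff bound and Assumption 3 give
$$\Pr(\mathcal G^c)\le nTe^{-b/(4a)}\le(nT)^{1-K/4}.\tag{11}$$

We analyze the unprojected recursion and check in Step 5 that it stays in $W$ on $\mathcal G$. Since $a\theta=1/T$, equation (4) gives
$$y_t=\eta_t+\frac1T\sum_{j=1}^t\Phi_j,\qquad\eta_t=-a\sum_{j=1}^t\nabla_yG(y_{j-1},\zeta_{j-1};z_{i_j}),\tag{12}$$
where each $\Phi_j$ is a convex combination of codes.

*Claim.* On $\mathcal G$, suppose $\|\eta_j\|\le\phi$ for all $j<t$. Then the following hold for all $j\le t$.

- The vector $x_j$ is nonnegative, is supported on $A$, and has norm at most $1+\sqrt2$.
- The combination $\Phi_j$ uses only sets $B\subseteq A$, and $\Phi_j=\Psi_A$ if $j>M$.

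To prove the claim, note that the left side of (5) is at most $2\phi^2/\tau\le n^{-3/2}/128$. This is less than $\kappa b/4=n^{-3/2}/96$, so Lemma 10 applies at each of these steps. A coordinate $x_z\le b/4$ therefore feels no force from $h$. In general, $\min\{x_z,b\}$ falls by at most $a\kappa<b/4$ per step. These two facts give nonnegativity, the support statement, and $B\subseteq A$. The link only lowers coordinates of $x$, so (10) still holds.

Now let $z\in A$ and $j\ge M$. If $x_z$ exceeds $b$ at some time in $[j-M,j-1]$, then $x_{j,z}\ge b-a\kappa M$. Otherwise the quadratic penalty does not act on $x_z$ during this window, and the draws of $z$ add at least $b$. This gives the same bound. Thus $x_{j,z}\ge7b/8$, and Lemma 10 selects $B=A$ at the next step. The claim follows.

When the claim holds up to time $T$, averaging (12) gives
$$\bar y=\bar\eta+u,\qquad u=\sum_{B\subseteq A}c_B\Psi_B,\qquad c_B\ge0,\quad\sum_Bc_B\le1,\quad c_A\ge\lambda-\frac MT\ge\frac\lambda2.\tag{13}$$

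**Step 3: the case $r>\omega$.** Take $\vartheta=\phi$, so that $\sigma\ge r/17$. Let
$$G=\tfrac12\big(\|Q_zy\|-\lambda\sigma/4\big)_+^2.$$
This is half the squared distance to a convex set, so it is convex and $1$-smooth.

For $z\in A$ we have $Q_z\Psi_A=0$. By induction and the claim, on $\mathcal G$ we have $\eta_t=0$ and $\|Q_zy_t\|\le\sigma M/T\le\lambda\sigma/4$ for all $t$ and all $z\in A$. So $G$ vanishes at $\bar w$ for $z\in A$. For $z'\notin A$, Lemma 9(b) and (13) give
$$G(\bar y,\bar\zeta;z')\ge\lambda^2\sigma^2/32\ge10^{-4}\lambda^2r^2.$$

**Step 4: the case $\omega\ge r$.** Let $s$ attain the maximum in (1). Put $\vartheta=\omega/8$ and $\Lambda=8/P_s$. Then
$$\phi\le\omega/9\le\sigma\le\omega/8,\qquad\sigma\Lambda\le1,\qquad4a\sigma^2\Lambda s\le1.\tag{14}$$
Define $H$ by $H(0)=0$ and $H'(v)=\min\{1,v_+\}$. With $v=\Lambda\zeta$, let
$$\psi_z(y)=\sqrt{1+\|Q_zy\|^2/\sigma^2},\qquad G=\sigma^2H\big(\psi_z(y)+v-4\big)+\sigma^2H(v).$$
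The function $\psi_z$ is convex, $\sigma^{-1}$-Lipschitz and $\sigma^{-2}$-smooth. The function $H$ is convex, non-decreasing, $1$-Lipschitz and $1$-smooth. By (14), $G$ is convex and $4$-smooth.

*SGD turns the switch off.* Put $t_0=\lceil1/(a\sigma^2\Lambda)\rceil$, so that $at_0\le\sigma^{-2}$. The gradient $\nabla_yG$ equals $Q_zy$ times a number in $[0,1]$, so a step along it cannot increase $\|y\|$. Hence $\|y_t\|\le t/T$ for all $t$. For $t\le t_0$, equation (12) then gives
$$\|\eta_t\|\le\frac{2t_0}T\le\frac{162}{\omega^2\tau}\le\frac{162\,r}{J^3}\le\frac{\lambda^2\phi}{96}.\tag{15}$$
Here we used $\omega^2\tau\ge(\omega r)^2n^{3/2}\ge J^2\sqrt n\ge J^3/r$. In particular, $t_0<T$.

Whenever $\|\eta_t\|\le\phi$, we have $\|Q_zy_t\|\le2\sigma$ and so $\psi_z(y_t)\le3$. In that case, if $v_t\ge0$,
$$a\sigma^2\Lambda^2\min\{1,v_t\}\le v_t-v_{t+1}\le2a\sigma^2\Lambda^2\min\{1,v_t\}.\tag{16}$$
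Since $v_0=\Lambda$ and $2a\le1$, it follows that $v_t$ is nonnegative and non-increasing up to time $t_0$, with $v_{t_0}\le1$. From then on, by induction, the first term of $G$ has zero gradient. So $\eta_t=\eta_{t_0}$ for $t\ge t_0$. Thus (15) and (16) hold throughout the run, and the claim applies up to time $T$.

*Averaging turns the switch on.* By (14) and (16), $v_t\ge\Lambda/2$ for all $t\le s$. Hence $\bar v\ge P_s\Lambda/2=4$. At $\bar w$, the argument of the first $H$ is therefore at least $1$, and $H$ is affine with slope $1$ there. For $z\in A$ and $z'\notin A$, on $\mathcal G$,
$$\begin{aligned}G(\bar y,\bar\zeta;z')-G(\bar y,\bar\zeta;z)
&\ge\sigma^2\big(\psi_{z'}(u)-\psi_z(u)\big)-2\sigma\|\bar\eta\|\\
&=\frac{\|Q_{z'}u\|^2-\|Q_zu\|^2}{\psi_{z'}(u)+\psi_z(u)}-2\sigma\|\bar\eta\|\\
&\ge\frac{\lambda^2\sigma\phi}{24}-\frac{\lambda^2\sigma\phi}{48}\ \ge\ 10^{-4}\lambda^2\omega r.\end{aligned}$$
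The last line uses Lemma 9(b), (13) and (15), together with $\sin\phi\ge\phi/2$, $\sin(2\vartheta-\phi)\ge\sigma$ and $\psi_{z'}(u)+\psi_z(u)\le3$.

**Step 5: conclusion.** In both cases, on $\mathcal G$ we have $\|x_t\|\le1+\sqrt2$, $\|y_t\|\le1$ and $\zeta_t\in[0,1]$. So the projection never acts. The loss is $6$-smooth and has gradient norm at most $12$ on $W$, as Appendix A.4 requires.

The only term outside $G$ that depends on $z$ is $-x_z$. At $\bar w$, it is zero off $A$ and nonpositive on $A$. By (9), on $\mathcal G$,
$$R(\bar w)-R_S(\bar w)\ge\tfrac12\cdot10^{-4}\lambda^2\,r\max\{r,\omega\}.$$
Off $\mathcal G$, the gap is at least $-120$, because $F(w_0;z)$ does not depend on $z$ and $\|\bar w-w_0\|\le5$.

Recall that $r\max\{r,\omega\}\ge Jn^{-1/2}$ and $nT\ge4$. By (11), a sufficiently large $K$, depending only on $\lambda$, makes the expected gap at least
$$10^{-5}\lambda^2r\max\{r,\omega\}\ge10^{-5}\lambda^2\,\Gamma/3.$$
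Rescaling completes the proof. ∎

## Appendix C. Proof of Theorem 7

**Construction.** Use Appendix A.4 with $K=6$, so $a\le\frac16$. Take $\vartheta=\phi=\pi/2$. The codes are then orthonormal, and $Q_z\Psi_B=\mathbf 1[z\notin B]\,\Psi_B$.

Set $b=a^2/(8m^3)$ and $\kappa=\theta^{3/2}$. All statements below hold for sufficiently small $\theta>0$, given $n,T,a$. Use variables $(x,y,\xi,\zeta)$, the domain $W=\{\|(x,y,\xi)\|\le1\}\times[0,1]$, the starting point $(0,0,0,a)$, and the loss
$$F(w;z)=\frac\zeta m+\frac{(\zeta-x_z)_+^2}{8m^2}+\frac12\Big(\|Q_zy\|-\frac14\Big)_+^2+h(x,y)-\theta\xi.\tag{17}$$
It satisfies the conditions of Appendix A.4.

**The trajectory.** The following facts hold by a joint induction on $t$.

- The vector $y_t$ is a nonnegative combination of codes with total mass at most $\theta T$, and $0\le\xi_t\le\theta T$. So the third term of (17) is inactive.
- Condition (5) holds, since its left side is $O(\theta^2)$ and its right side is $\theta^{3/2}b/4$. As in Appendix B.4, $x_t$ is nonnegative and supported on $A$, and only codes with $B\subseteq A$ occur.
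- The second term of (17) raises the sampled coordinate $x_z$, and lowers $\zeta$, by $a(\zeta-x_z)_+/(4m^2)\le a/(4m^2)$. The first term lowers $\zeta$ by $a/m$. Hence $\zeta_t=0$ for $t\ge m$, and the second term is inactive from then on.
- Consequently $\|x_t\|\le a/(4m)\le\frac1{72}$, and the projection onto the ball never acts.

For $t<m$, these bounds give $\zeta_t-x_{t,z}\ge a/(2m)$. So in each of the first $m$ steps, the second term raises the sampled coordinate by at least $b$.

With probability at least $1-ne^{-m/n}\ge\frac12$, every index is drawn in these steps. Work on this event. Since $a\kappa T\le b/8$, we have $x_{t,z}\ge7b/8$ for all $z\in A$ and $t\ge m$. By Lemma 10,
$$w_t=w_m+(t-m)\,a\theta\,\nu\quad(m\le t\le T),\qquad\nu=(-\sqrt\theta\,\mathbf 1_A,\ \Psi_A,\ 1,\ 0).$$

**Convex combinations.** The first three terms of (17) are nonnegative on $W$. For every $z$, they vanish on the convex hull of $w_m,\dots,w_T$. The remaining part, $h-\theta\xi$, does not depend on $z$, and its Lipschitz constant tends to $0$ with $\theta$. This proves statement 1.

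**Affine combinations.** Any two or more of these checkpoints span the line $w_m+\ell\nu$, $\ell\in\mathbb R$. On its intersection with $W$, we have $|\ell|\le1$, $x\ge0$ and $\zeta=0$. For $z\in A$ we also have $Q_zy=Q_zy_m$. So the first three terms of (17) vanish there on every training example.

By (4), $\langle\nabla h,\nu\rangle\le0$ everywhere, and $-\theta\xi$ decreases strictly along $\nu$. The unique minimizer $\hat w$ of $R_S$ is therefore the endpoint with the largest $\ell$.

At that endpoint, $\|x\|^2+\|y\|^2+\xi^2=1$, $\|x\|\le\frac1{72}$, and $\|y\|-\xi\to0$ as $\theta\to0$. Hence $\|y\|\ge0.7$. For $z\notin A$ we have $Q_zy=y$, so the third term of (17) exceeds $0.101$. At least half of all values $z$ lie outside $A$. For small $\theta$, it follows that
$$R(\hat w)-R_S(\hat w)\ge0.05,\qquad R(\hat w)-R(w_T)\ge0.05.$$
Rescaling divides these bounds by $384$, which proves statement 2. ∎
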